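# A Reverse Union Bound for Localization among Equiprobable Gaussian Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how far the sum of pairwise error probabilities can exceed the true error of maximum a posteriori localization. Their ratio $k$ governs sensor selection algorithms that optimize the sum in place of the error. For $m$ equiprobable Gaussian hypotheses with a common covariance, we prove that $k\le C(1+mP_{\rm err})$. The constant $C$ is very large but absolute: it does not depend on $m$, the number of sensors, the means or the covariance. The bound is optimal up to $C$, and it shows that the union bound is within a constant factor of the truth whenever $P_{\rm err}\le 1/m$.

In the same model, we determine when the union bound becomes asymptotically exact. If $mP_{\rm err}=e^{-x}$ and $x/\sqrt{\ln m}\to+\infty$, then $k\to1$ for every geometry. Orthogonal signals show that this condition cannot be relaxed. We derive error guarantees for sensor selection and for codes on the Gaussian channel.

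## I. INTRODUCTION

A transmitter can be localized by treating each of its $m$ possible configurations as a hypothesis and applying the maximum a posteriori (MAP) rule to sensor readings. The resulting error probability $P_{\rm err}$ is hard to optimize over sets of sensors. Bhattacharya et al. [1] therefore optimize an auxiliary objective, in which the error is replaced by the sum of all pairwise errors. The guarantee they state for their Auxiliary Greedy Algorithm (AGA) depends on the ratio $k$ of this sum to $P_{\rm err}$.

Their proof bounds $k$ by $m$. Their simulations give far smaller values, such as 1.78 and 1.19, once enough sensors are selected. This suggests the following question: *does accurate localization by itself force $k$ to be small, whatever the deployment, and how accurate must it be?*

For general noise, the answer is no. Suppose a sensor reports the true hypothesis, except that with probability $\epsilon$ it reports nothing. Then $k=m/2$ for every $\epsilon>0$. We show that Gaussian noise behaves differently, and that the relevant quantity is $mP_{\rm err}$.

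**Our Contributions.** For equal priors and Gaussian observations with a common covariance, we prove the following.

1) The ratio satisfies $k\le C(1+mP_{\rm err})$ for an absolute constant $C$ (Theorem 1). The linear dependence is optimal.
2) The ratio tends to 1 on all instances if $P_{\rm err}\le m^{-1}e^{-\omega(\sqrt{\ln m})}$ (Theorem 2). It need not do so at $P_{\rm err}=m^{-1}e^{-O(\sqrt{\ln m})}$ (Theorem 3). We also give an explicit lower bound on $P_{\rm err}$ that uses only pairwise distances.
3) If the best feasible sensor set has error at most $1/m$, then the maximizer of the auxiliary objective has error within a constant factor of the best. For independent sensors, AGA has the same guarantee with an enlarged budget (Corollary 1).

Our proof gives an astronomically large $C$, so Theorem 1 is a structural result. The explicit bound in Theorem 2(a) has a small constant.

## II. BACKGROUND AND MOTIVATION

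**Problem Setting.** There are $m\ge2$ equiprobable hypotheses. Under $H_i$, the readings of a sensor set $\mathbf T$ have density $f_i$ and law $N(\mathbf p_i,\Sigma)$, with $\Sigma$ positive definite. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. Put
$$v_i=\Sigma^{-1/2}\mathbf p_i,\qquad d_{ij}=\tfrac12\|v_i-v_j\|.$$
The optimal test between $H_i$ and $H_j$ has error $Q(d_{ij})=\frac12\int\min(f_i,f_j)$.

**The Two Objectives.** The auxiliary objective of [1] is $O_{\rm aux}=1-P_{\rm aux}$, where $P_{\rm aux}$ is the union bound. We write
$$U=mP_{\rm aux}=\sum_{i\ne j}Q(d_{ij}),\qquad V=mP_{\rm err}=m-\int\max_i f_i,\qquad k=\frac UV\ge1.$$
Sums over $i\neq j$ run over ordered pairs. Both $U$ and $V$ are continuous in the means, so our proofs of upper bounds on $k$ may assume distinct means.

**Rivals.** Fix the true hypothesis $H_i$, and call every $j\ne i$ a *rival*. Let $Z$ be the whitened noise, $q_j=(v_j-v_i)/2$ and $d_j=\|q_j\|$. Then
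$$\ell_j:=\tfrac12\ln(f_j/f_i)=\langle Z,q_j\rangle-d_j^2,\qquad \Pr(\ell_j>s)=Q(d_j+s/d_j).$$
For a set $J$ of rivals, define
$$u(J)=\sum_{j\in J}Q(d_j),\qquad \operatorname{err}(J)=\Pr\Big(\max_{j\in J}\ell_j>0\Big),\qquad U(J)=\sum_{j\ne l\in J}Q(d_{jl}).$$
When $J$ contains all rivals, we write $u_i$ and $\operatorname{err}_i$. Thus $U=\sum_i u_i$ and $V=\sum_i\operatorname{err}_i$.

**Tools.** We use two published inequalities.

- *Ehrhard [2].* If $\gamma$ is standard Gaussian measure, $K,K'$ are convex sets of positive measure, and $0<\lambda<1$, then
$$\Phi^{-1}\big(\gamma(\lambda K+(1-\lambda)K')\big)\ge\lambda\Phi^{-1}(\gamma(K))+(1-\lambda)\Phi^{-1}(\gamma(K')).$$
- *Nazarov [3], in the form of [4, Theorem 1].* If $Y_1,\dots,Y_n$ are jointly Gaussian, with arbitrary means and variances at least $\sigma^2>0$, then for $s>0$,
$$\Pr\big(0<\max_l Y_l\le s\big)\le (s/\sigma)\big(\sqrt{2\ln n}+2\big).$$

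## III. BOUNDING THE GAP BETWEEN THE TWO OBJECTIVES

We first collect properties of the highest-ranked rivals. We then use them to bound $k$ and to analyze sensor selection. Longer proofs are in the appendix.

### A. Properties of the Top Rivals

Order the scores of the rivals in $J$ as $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$, and let
$$M_r=\frac{\ell_{(1)}+\dots+\ell_{(r)}}r.$$
The union bound overcounts when several rivals beat the truth at once. If $r$ rivals do so, then $M_r>0$. Moreover, $M_r$ is a maximum of affine functions of $Z$, and so it is convex.

The first two lemmas bound $M_r$ by pairwise quantities. Let $\beta=\sum_{j\ne l}e^{-d_{jl}^2/2}$, where the sum is over all hypotheses.

**Lemma 1.** *If $y\ge1$ and $d_j^2\ge2y$ for all $j\in J$, then*
$$\sum_{r\ge1}\Pr(M_r>1-y)\le4e^{y}\sum_{j\in J}Q(d_j)\,e^{-y^2/(2d_j^2)}.$$

**Lemma 2.** *We have $\mathbb Ee^{2M_r}\le\beta$ for $r\ge2$, and $\mathbb Ee^{2M_r}\le27\,U(J)/r^2$ for $r\ge3$.*

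The third lemma uses convexity to turn these moment bounds into information about the shape of the tail.

**Lemma 3.** *Suppose $\Pr(M_r>0)>0$, and define $z$ by $\Pr(M_r>t)=Q(z(t))$. Then $z$ is finite, nondecreasing and concave on $[0,\infty)$.*

*If also $\mathbb Ee^{2M_r}\le e^{-2\delta}$ with $\delta\ge0$, then for each $s\ge0$ there are $a>0$ and $A\ge a+\delta/a$ such that*
$$\Pr(M_r>t)\ge Q(A+t/a)\quad\text{for all real }t,$$
*with equality at $t=s$.*

These lemmas are proved in Appendix B.

### B. The Reverse Union Bound

**Theorem 1.** *There is an absolute constant $C$ such that every instance with equal priors and a common Gaussian covariance satisfies*
$$P_{\rm err}\le P_{\rm aux}\le C\,(1+mP_{\rm err})\,P_{\rm err}.$$

The proof has three steps. Suppose that $u(J)=Q(b)$ with $b>0$, so that $d_j\ge b$ for all $j\in J$. Define the *scale* of rival $j$ in $J$ as
$$h_j=b^2\,(1-b^2/d_j^2).$$
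When $d_j$ is close to $b$, this is roughly twice the logarithm of $u(J)/Q(d_j)$. The first step treats rivals of comparable scale.

**Lemma 4.** *Suppose $U(J)\le1/27$ and $h\le h_j\le5h$ for all $j\in J$, where $h\ge36$. Then $\operatorname{err}(J)\ge u(J)/\Lambda$, where $\Lambda=2e^{90}$.*

To prove this, we raise the decision threshold from 0 to a suitable level $\tau$. The probability that three or more rivals exceed $\tau$ falls faster than the union bound does. The top rival must therefore account for much of the union bound at level $\tau$. Concavity carries this conclusion back to level 0 (Appendix C).

The second step shows that rivals of very different scales rarely win together, which removes the restriction on scales (Appendix D).

**Lemma 5.** *There are absolute constants $c,\epsilon\in(0,1)$ such that $\operatorname{err}(J)\ge c\,u(J)$ whenever $u(J)\le\epsilon$ and $U(J)\le\epsilon$.*

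The third step reduces any instance to Lemma 5 by randomly discarding rivals (Appendix E). It gives the stronger statement that, for every individual hypothesis $i$,
$$u_i\le C_0\,(1+\sqrt{2U})\operatorname{err}_i, \tag{1}$$
where $C_0$ is an absolute constant.

### C. Asymptotic Exactness

**Theorem 2.** *Assume equal priors and a common Gaussian covariance.*

*(a) If $y=\ln(1/\beta)\ge1$, then*
$$P_{\rm err}\ge\frac1m\sum_{i\ne j}Q(d_{ij})\Big(1-11\,e^{-y^2/(2d_{ij}^2)}\Big).$$

*(b) Along any sequence of instances with $mP_{\rm err}=e^{-x}$ and $x/\sqrt{\ln m}\to+\infty$,*
$$k-1\le\exp\Big(-(1-o(1))\frac{x^2}{8(x+\ln m)}\Big)\longrightarrow0.$$

See Appendix F for the proof. Given the distances, the bound in (a) takes $O(m^2)$ operations to evaluate.

### D. Consequences for Sensor Selection

AGA starts with no sensors and repeatedly adds the sensor that increases $O_{\rm aux}$ the most.

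**Corollary 1.** *Assume the model of Section II.*

*(a) Let $P^*$ be the least error in any family of feasible sensor sets, and let $\mathbf T$ maximize $O_{\rm aux}$ in that family. Then $P_{\rm err}(\mathbf T)\le C(1+mP^*)P^*$.*

*(b) Suppose $\Sigma$ is diagonal, and let $P^*$ be the least error attainable with $B$ sensors. After $t$ iterations, AGA has error at most*
$$C(1+mP^*)P^*+\tfrac m2e^{-t/B}.$$

*In both parts, $C(1+mP^*)$ may be replaced by $1+o(1)$ if $\ln\big(1/(mP^*)\big)/\sqrt{\ln m}\to+\infty$.*

*Proof.* Let $\mathbf T^*$ attain $P^*$. For (a), we have $P_{\rm err}(\mathbf T)\le P_{\rm aux}(\mathbf T)\le P_{\rm aux}(\mathbf T^*)$. Apply Theorem 1 or Theorem 2(b) to $\mathbf T^*$.

For (b), each $d_{ij}^2$ is additive over sensors, and $w\mapsto Q(\sqrt w)$ is convex and decreasing. Hence $O_{\rm aux}$ is monotone and submodular. By the standard greedy argument [5], each iteration multiplies the positive part of $P_{\rm aux}-P_{\rm aux}(\mathbf T^*)$ by at most $1-1/B$. Initially $P_{\rm aux}=(m-1)/2$. We conclude as in (a). $\square$

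In particular, if $P^*\le1/m$, then $\lceil B\ln(m/P^*)\rceil$ iterations give error $O(P^*)$.

### E. Generalizations

**Unequal Priors.** Suppose the priors $w_i$ lie in $[w_{\min},w_{\max}]$, with $w_{\min}>0$. Define $U$ and $V$ from the densities as before. Then
$$P_{\rm err}=\int\min_j\sum_{i\ne j}w_if_i\ge w_{\min}V,\qquad P_{\rm aux}=\sum_{i<j}\int\min(w_if_i,w_jf_j)\le w_{\max}U.$$
Theorem 1 therefore gives $k\le C\,(w_{\max}/w_{\min})(1+P_{\rm err}/w_{\min})$.

**Channel Codes.** A code with $m$ codewords on the additive white Gaussian noise channel is an instance of our model. Consider any codes of length $n\to\infty$ with $m=e^{nR}$, where $R>0$ is fixed.

- If their average maximum-likelihood error is at most $e^{-nR}$, then it is within a constant factor of the union bound.
- If it is at most $e^{-nR'}$ for a fixed $R'>R$, then the ratio tends to 1 exponentially fast.

No linearity, symmetry or power constraint is needed.

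## IV. EVALUATION ON EXTREMAL INSTANCES

We now show that the bounds cannot be substantially improved.

**Theorem 3.** *(a) For all integers $m>r\ge1$, there is a sequence of one-sensor instances with $mP_{\rm err}\to r$ and $k\to(r+1)/2$.*

*(b) Let $m\to\infty$ and $x=x(m)\ge0$. Take orthogonal means of equal length and $\Sigma=I$, with the length chosen so that $mP_{\rm err}=e^{-x}$. Then*
$$1-\frac1k\ge(1-o(1))\,Q\Big(\frac{x}{2\sqrt{\ln m}}+o(1)\Big).$$

The proof is in Appendix G. Part (a) matches Theorem 1 up to the constant.

Part (b) describes a deployment in which each sensor hears exactly one location. It shows that $k$ stays bounded away from 1 when $x=O(\sqrt{\ln m})$, and that $k\ge2-o(1)$ when $x=o(\sqrt{\ln m})$. It also matches the exponent $x^2/(8\ln m)$ of Theorem 2(b) throughout the range $\sqrt{\ln m}\ll x\ll\ln m$.

**Non-Monotonicity of $k$.** Lemma 3 of [1] asserts that $k$ decreases as AGA proceeds. This can fail, so monotonicity cannot replace the bounds above. Take five hypotheses and two independent unit-variance sensors, with means $(0,0,0,L,L)$ and $(0,0,0,0,L)$ across the hypotheses. As $L\to\infty$, AGA selects the sensors in that order, and $k$ rises from $4/3$ to $3/2$.

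## V. RELATED WORK

**Sensor Selection.** The auxiliary objective, AGA and the ratio $k$ are due to [1]. Their stated guarantee is $P_{\rm err}\le0.37+0.63\,kP^*$, with $k$ estimated by simulation. Our results bound $k$ in advance and remain informative as the error tends to zero.

**Tightness of the Union Bound.** For a fixed constellation, the union bound becomes exact as the noise vanishes; see Alvarado, Agrell and Brännström [6]. That limit does not provide a condition that is uniform over constellations.

Séguin [7] obtained finite lower bounds from de Caen's inequality [8], and Cohen and Merhav [9] strengthened them with weight functions. Barg and McGregor [10], building on work of Burnashev, gave conditions on the distance distribution under which the union bound has the correct exponent. See also Barg [11] and the survey [12]. For orthogonal signals, the correctness of the exponent below the critical rate is classical [13].

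Our condition involves only $m$ and $P_{\rm err}$, covers every constellation, and controls the ratio itself. We know of no earlier result of this form.

**Second-Moment Bounds.** Unweighted second-moment bounds do not reach our threshold. Consider orthogonal signals with $P_{\rm err}=m^{-\alpha}$, where $1<\alpha<2$, and let $N$ count the rivals that beat the truth. The common half-distance satisfies $d^2=(2+o(1))(1+\alpha)\ln m$, and rival scores have correlation $1/2$. Hence
$$\frac{\mathbb E[N(N-1)]}{\mathbb EN}=m\,e^{-(1/6+o(1))d^2}=m^{(2-\alpha)/3+o(1)}.$$
De Caen's bound loses this polynomial factor, whereas Theorem 2 gives $k\to1$.

**Gaussian Convexity.** Applying Ehrhard's inequality to the level sets of a convex function, and then taking a tangent line, is a known device; see Paouris and Valettas [14]. Lemma 3 uses it. The idea of combining it with an exponential moment was suggested by Chen's theorem [15] that $\lambda^{-1}\ln\mathbb Ee^{\lambda F(Z)}$ is convex in $\lambda$ for convex $F$. Random pruning also appears in [10].

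## VI. CONCLUSION

For equiprobable Gaussian hypotheses with a common covariance, the worst-case gap between the union bound and the MAP error is of order $1+mP_{\rm err}$. The gap closes for every geometry once $mP_{\rm err}\le e^{-\omega(\sqrt{\ln m})}$. The best constant remains open. Theorem 3 shows that the worst-case limit of $k$ as $mP_{\rm err}\to0$ is at least 2, and we conjecture that it equals 2.

# Appendix

## APPENDIX A: GAUSSIAN TAIL ESTIMATES

The ratio $Q(z)/\varphi(z)=\int_0^\infty e^{-zt-t^2/2}\,dt$ decreases on $\mathbb R$. Multiplied by $z$, it equals $\int_0^\infty e^{-t-t^2/(2z^2)}\,dt$ for $z>0$, which increases. Hence
$$Q(z')\le Q(z)\,e^{-(z'^2-z^2)/2}\qquad(z\le z'),\tag{2}$$
$$Q(z')\ge\tfrac12Q(z)\,e^{-(z'^2-z^2)/2}\qquad(0<z\le z'\le2z).\tag{3}$$
For $z>0$, put $G_z(s)=Q(z)e^{-s-s^2/(2z^2)}$. Then (2) and (3) give
$$\begin{aligned}
Q(z+s/z)&\le G_z(s)&&(s\ge0),\\
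Q(z+s/z)&\ge\tfrac12G_z(s)&&(0\le s\le z^2),\\
Q(z+s/z)&\le2G_z(s)&&(s\ge-z^2/2).
\end{aligned}\tag{4}$$
We also use the log-concavity of $Q$ and the following standard bounds for $z\ge0$:
$$\frac{\varphi(z)}{1+z}\le Q(z)\le e^{-z^2/2},\qquad Q(z)\ge\varphi(z+1)\ge e^{-(z+2)^2/2}.\tag{5}$$

## APPENDIX B: PROOFS OF LEMMAS 1–3

*Proof of Lemma 1.* If $M_r>1-y$, then $r\le\sum_{j\in J}(\ell_j+y)_+$. So this sum also bounds the number of such $r$. By (4),
$$\mathbb E(\ell_j+y)_+=\int_{-y}^\infty Q(d_j+s/d_j)\,ds\le2\int_{-y}^\infty G_{d_j}(s)\,ds.$$
On this range, the derivative of $\ln G_{d_j}$ is at most $-1/2$. The last expression is therefore at most $4G_{d_j}(-y)$. Summing over $j$ proves the lemma. $\square$

*Proof of Lemma 2.* Tilting by $e^{\ell_j+\ell_l}$ shifts the mean of $Z$ to $q_j+q_l$. Thus, for a standard normal $\xi$ and bounded $g$,
$$\mathbb E\big[e^{\ell_j+\ell_l}g(\ell_j-\ell_l)\big]=e^{-d_{jl}^2/2}\,\mathbb Eg(d_{jl}\xi).\tag{6}$$
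For $r\ge2$, we have $e^{2M_r}\le e^{2M_2}\le\sum_{j<l}e^{\ell_j+\ell_l}$. Taking $g=1$ proves the first bound.

For $r\ge3$, $M_r$ is the mean of the averages of all triples among the top $r$ scores. A triple with scores $a_1\ge a_2\ge a_3$ satisfies
$$\tfrac23(a_1+a_2+a_3)\le a_1+a_2-\tfrac13(a_1-a_2).$$
Each pair is the top pair of at most $r-2$ triples, and $(r-2)/\binom r3\le9/r^2$. Jensen's inequality gives
$$e^{2M_r}\le\frac9{r^2}\sum_{j<l\text{ in }J}e^{\ell_j+\ell_l-|\ell_j-\ell_l|/3}.$$
A change of variable shows that $\mathbb Ee^{-d|\xi|/3}\le3\,\mathbb Ee^{-d|\xi|}=6e^{d^2/2}Q(d)$. By (6), the sum has expectation at most $3U(J)$. $\square$

*Proof of Lemma 3.* The function $M_r$ is convex and continuous in $Z$, and it is negative at $Z=0$. By assumption it is nonconstant, so it is unbounded above. Hence $z$ is finite on an open interval containing $[0,\infty)$, is nondecreasing, and tends to infinity.

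Apply Ehrhard's inequality to the convex sets $\{M_r\le t\}$. It shows that $z$ is concave wherever it exceeds $-\infty$. A supporting line at $s$ has positive slope, so we can write it as $A+t/a$ with $a>0$. This gives the tail bound, with equality at $s$.

The tail bound says that $M_r$ stochastically dominates $a(\xi-A)$. Thus $e^{-2\delta}\ge\mathbb Ee^{2M_r}\ge e^{2a^2-2aA}$, which gives $A\ge a+\delta/a$. $\square$

## APPENDIX C: PROOF OF LEMMA 4

Write $u=u(J)=Q(b)$, and note that $d_j^2\ge b^2>h\ge36$. Set
$$\tau=3b^2/\sqrt h\le b^2/2.$$
Since $1/d_j^2=1/b^2-h_j/b^4$, the bounds (4) give
$$\sum_{j\in J}\Pr(\ell_j>\tau)\ge\tfrac12e^{9/2}G_b(\tau)\ge45\,G_b(\tau),\tag{7}$$
$$\sum_{j\in J}\Pr(\ell_j>2\tau)\le e^{90}G_b(2\tau)\le\Lambda\,Q(b+2\tau/b).\tag{8}$$

**Ranks three and higher.** Fix $r\ge3$ with $\Pr(M_r>0)>0$. By Lemma 2, we may apply Lemma 3 with $\delta=\ln r$ and $s=\tau$. It gives
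$$\Pr(M_r>\tau)=Q(A+\tau/a),\qquad Q(A)\le\Pr(M_r>0)\le u.$$
Thus $A\ge b$. Also $a\le A$ and $A/a\ge1+(\ln r)/A^2$.

Put $w=Q(A)/u$. By (2), we have $A^2-b^2\le2\ln(1/w)$. Using (2) again,
$$\begin{aligned}
\Pr(M_r>\tau)&\le uw\exp\Big(-\tau-\frac{\tau\ln r}{A^2}-\frac{\tau^2}{2A^2}\Big)\\
&=G_b(\tau)\,w\exp\Big(\frac\tau{A^2}\Big[\frac{\tau(A^2-b^2)}{2b^2}-\ln r\Big]\Big)\\
&\le G_b(\tau)\,w\exp\Big(\frac\tau{A^2}\Big[\frac12\ln\frac1w-\ln r\Big]\Big).
\end{aligned}$$
If $w\ge r^{-2}$, the factor after $G_b(\tau)$ is at most $w$. Otherwise it is at most $w^{3/4}\le r^{-3/2}$, because $\tau/A^2\le1/2$. In both cases,
$$\Pr(M_r>\tau)\le G_b(\tau)\Big(\frac{\Pr(M_r>0)}u+r^{-3/2}\Big).$$
Lemma 1 with $y=1$ gives $\sum_r\Pr(M_r>0)\le11u$. Hence $\sum_{r\ge3}\Pr(M_r>\tau)\le13\,G_b(\tau)$.

**The top rank.** The left side of (7) equals $\sum_r\Pr(\ell_{(r)}>\tau)$. This is at most $2\Pr(M_1>\tau)+13\,G_b(\tau)$. Therefore
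$$\Pr(M_1>\tau)\ge G_b(\tau)\ge Q(b+\tau/b).$$

**Returning to level zero.** Let $z$ be the function of Lemma 3 for $M_1$, and write $z(0)=b+\eta$. The union bound gives $\eta\ge0$. The last display gives $z(\tau)\le b+\tau/b$, and so $\eta\le\tau/b$. By concavity,
$$z(2\tau)\le2z(\tau)-z(0)\le b+2\tau/b-\eta.$$
With (8), this yields $Q(b+2\tau/b-\eta)\le\Lambda\,Q(b+2\tau/b)$. By log-concavity, $Q(t)/Q(t+\eta)$ is nondecreasing in $t$. Hence
$$\frac{u}{\operatorname{err}(J)}=\frac{Q(b)}{Q(b+\eta)}\le\frac{Q(b+2\tau/b-\eta)}{Q(b+2\tau/b)}\le\Lambda.\qquad\square$$

## APPENDIX D: PROOF OF LEMMA 5

Take $\epsilon=Q(16)$, which is less than $1/(4\Lambda)$. We may assume that $J$ is nonempty. Write $u=u(J)=Q(b)$, so that $b\ge16$.

If $h_j\le b^2/2$, then $d_j^2\le2b^2$ and $d_j^2-b^2\le2h_j$. By (3),
$$h_j\le b^2/2\quad\Longrightarrow\quad Q(d_j)\ge\tfrac12u\,e^{-h_j}.\tag{9}$$
If some $h_j\le128$, this already gives $\operatorname{err}(J)\ge\frac12e^{-128}u$. So assume that every $h_j$ exceeds 128.

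**Forming classes.** Discard each $j$ for which some other $l\in J$ has $Q(d_j)<u\,Q(d_{jl})$. The discarded rivals contribute at most $u\,U(J)\le\epsilon u$ to $u$. For $t\ge7$, let $J_t$ consist of the remaining rivals with $2^t\le h_j<2^{t+1}$.

Next discard every class with $u(J_t)<2^{-t}u$. This loses at most $u/64$, so the retained classes carry at least $u/2$.

For a retained class, write $u(J_t)=Q(b_t)$. By (2),
$$0\le b_t^2-b^2\le2t\ln2\le2^{t-1}.$$
The map $X\mapsto X-X^2/d_j^2$ is 1-Lipschitz on $[0,d_j^2]$. Hence the scales computed within $J_t$ lie in $[2^{t-1},5\cdot2^{t-1}]$. Lemma 4 gives
$$\operatorname{err}(J_t)\ge u(J_t)/\Lambda.\tag{10}$$

**Overlap of two classes.** Let $\mathcal E_t$ be the event that some rival in $J_t$ has positive score. Take retained classes with $n=t-t'\ge2$. We claim that
$$\Pr(\mathcal E_t\cap\mathcal E_{t'})\le e^{-n}u(J_{t'})+u(J_t)\,u(J_{t'})+20n\,2^{-n/2}u(J_t).\tag{11}$$

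Since $2^t<b^2$, the bound (9) applies to every $l\in J_{t'}$. It gives $|J_{t'}|\le2\exp(2^{t'+1})$, and so
$$\sqrt{2\ln|J_{t'}|}+2\le4\cdot2^{t'/2}.\tag{12}$$

Fix $j\in J_t$ and $l\in J_{t'}$, so that $d_j\ge d_l\ge b$. Let $\vartheta$ be the angle between $q_j$ and $q_l$, and suppose first that $\vartheta\le\pi/2$. Given $\ell_j$, the score $\ell_l$ has standard deviation $\sigma=d_l\sin\vartheta$. The triangle inequality gives
$$d_{jl}\le d_j-d_l+2d_l\sin(\vartheta/2)\le d_j-b+\sqrt2\,\sigma.$$
Put $\rho=\sqrt{d_j^2-b^2}$. Since $j$ was not discarded, (2) gives
$$Q(d_{jl})\le Q(d_j)/Q(b)\le e^{-\rho^2/2}.$$
By (5), we get $d_{jl}\ge\rho-2$. Using $\sqrt{h_j}=b\rho/d_j$, we obtain
$$\sqrt2\,\sigma\ge\rho+b-d_j-2=\frac{2\rho b}{\rho+b+d_j}-2\ge\frac23\sqrt{h_j}-2\ge\frac13\sqrt{h_j}.$$
Thus $\sigma\ge2^{t/2}/5$.

On $\mathcal E_t\cap\mathcal E_{t'}$, at least one of the following three events occurs.

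1) Some $l\in J_{t'}$ has $\ell_l>n$. By (4), this has probability at most $e^{-n}u(J_{t'})$.
2) Some $j\in J_t$ and $l\in J_{t'}$ at an angle above $\pi/2$ both have positive scores. Such scores are negatively correlated Gaussians, so their joint probability is at most $Q(d_j)Q(d_l)$. The total is at most $u(J_t)u(J_{t'})$.
3) Some $j\in J_t$ has $\ell_j>0$, and the largest score among rivals in $J_{t'}$ at angle at most $\pi/2$ from $q_j$ lies in $(0,n]$. Condition on $\ell_j$ and apply Nazarov's inequality with (12). The conditional probability is at most $20n\,2^{-n/2}$. Summing over $j$ gives the last term of (11).

This proves (11).

**Combining classes.** Choose an absolute integer $\Delta\ge2$ such that
$$\sum_{n\ge\Delta}\big(e^{-n}+20n\,2^{-n/2}\big)\le\frac1{4\Lambda}.$$
The retained classes in some residue class of $t$ modulo $\Delta$ carry a total $u_*\ge u/(2\Delta)$. Apply Bonferroni's inequality to these classes, using (10), (11) and $u_*\le\epsilon\le1/(4\Lambda)$:
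$$\operatorname{err}(J)\ge\frac{u_*}\Lambda-u_*^2-\frac{u_*}{4\Lambda}\ge\frac{u_*}{2\Lambda}\ge\frac u{4\Delta\Lambda}.\qquad\square$$

## APPENDIX E: PROOF OF THEOREM 1

Put $W=1+\sqrt{2U}$. We first show that $u_j\le W$ for every hypothesis $j$. Under $H_j$, let $N$ count the rivals that beat $j$, so that $\mathbb EN=u_j$. Then
$$u_j(u_j-1)\le\mathbb E[N(N-1)]\le\sum_{l\ne l'}\int\min(f_l,f_{l'})=2U,$$
which proves the claim.

Now fix $i$. If some rival has $Q(d_j)\ge\epsilon/8$, then $\operatorname{err}_i\ge\epsilon/8\ge\epsilon u_i/(8W)$, and (1) follows.

Otherwise, form $J$ by keeping each rival independently with probability $p=\epsilon/(20W)$. Let $Y=U(J)+2u(J)$. For every rival $j$,
$$\mathbb E[Y\mid j\in J]\le2Q(d_j)+2p(u_i+u_j)+p^2U\le\frac\epsilon4+\frac\epsilon5+\frac{\epsilon^2}{800}\le\frac\epsilon2.$$
Markov's inequality gives $\Pr(Y\le\epsilon\mid j\in J)\ge1/2$. By Lemma 5,
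$$\operatorname{err}_i\ge c\,\mathbb E\big[u(J)\mathbf 1\{Y\le\epsilon\}\big]\ge\frac{cp}2\,u_i.$$
This proves (1) with $C_0=40/(c\epsilon)$.

Summing (1) over $i$ and using $U=kV$, we get
$$k\le C_0+C_0\sqrt{2kV}\le C_0+k/2+C_0^2V.$$
Hence $k\le2C_0^2(1+V)$. $\square$

## APPENDIX F: PROOF OF THEOREM 2

(a) Fix $i$, and let $J$ contain all rivals. Since $e^{-d_j^2/2}\le\beta$, we have $d_j^2\ge2y$.

Take $r\ge2$ with $\Pr(M_r>0)>0$. Apply Lemmas 2 and 3 with $\delta=y/2$ and $s=0$, so that $\Pr(M_r>0)=Q(A)$. For $0\le t\le y$, (2) gives
$$\Pr(M_r>-t)\ge Q(A-t/a)\ge Q(A)\exp\Big(t+\frac{t(y-t)}{2a^2}\Big)\ge e^t\Pr(M_r>0).$$
Set $t=y-1$ and apply Lemma 1:
$$u_i-\operatorname{err}_i=\sum_{r\ge2}\Pr(\ell_{(r)}>0)\le\sum_{r\ge2}\Pr(M_r>0)\le4e\sum_{j\neq i}Q(d_j)\,e^{-y^2/(2d_j^2)}.$$
Average over $i$ and use $4e<11$.

(b) We have $x\to\infty$, and Theorem 1 gives $e^{-x}\le U\le2Ce^{-x}$. Put $D=4(x+\ln m)$.

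The pairs with $d_{ij}^2>D$ contribute at most $m^2e^{-D/2}=e^{-2x}\le e^{-x}U$ to each of $U$ and $\beta$. For the other pairs, (5) gives $e^{-d_{ij}^2/2}\le\sqrt{2\pi}\,(1+\sqrt D)\,Q(d_{ij})$. Therefore
$$y\ge x-\tfrac12\ln D-O(1)=(1-o(1))\,x,$$
because $\ln m=o(x^2)$. Part (a) now yields
$$1-\frac1k\le11\big(e^{-y^2/(2D)}+e^{-x}\big).$$
The quantity $x^2/(2D)$ tends to infinity and is at most $x$. The claim follows. $\square$

## APPENDIX G: PROOF OF THEOREM 3

(a) Give $r+1$ hypotheses the same mean. Move all other means far from this mean and from each other. In the limit, $V=r$ and $U=r(r+1)/2$.

(b) Let the means be $\sqrt2\,d$ times the coordinate vectors, so that every $d_{ij}$ equals $d$. By continuity, some $d$ gives $V=e^{-x}$. Since $e^{-x}\le U\le m^2e^{-d^2/2}$,
$$d\le\sqrt{4\ln m+2x}\le2\sqrt{\ln m}+\frac x{2\sqrt{\ln m}}.\tag{13}$$

Under $H_0$, the readings are independent, with $X_0\sim N(\sqrt2\,d,1)$ and $X_j\sim N(0,1)$ for $j\ne0$. Choose $w$ so that $(m-1)Q(w)=\ln m$. Then $w=\sqrt{2\ln m}+o(1)$.

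Given $X_0$, the expected number of winning rivals is $(m-1)Q(X_0)$. When $X_0\le w$, this is at least $\ln m$, while the conditional error is at most 1. By symmetry $k=u_0/\operatorname{err}_0$, so
$$1-\frac1k\ge\Big(1-\frac1{\ln m}\Big)\Pr(X_0\le w\mid X_1>X_0).$$

On the conditioning event, $X_0\le(X_0+X_1)/2$. This average is independent of $X_1-X_0$ and has law $N(d/\sqrt2,1/2)$. The conditional probability is therefore at least $Q(d-\sqrt2\,w)$. Substituting (13) completes the proof. $\square$
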